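# The Semialgebraic Problems that Fuzzy Max-Min Classifiers Solve Exactly with Continuous, Piecewise Monotone Fuzzy Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The class boundary of a fuzzy max-min classifier is known to depend, near typical points, on only two attributes. We ask the converse question: which boundaries actually occur? We answer it for continuous, piecewise monotone fuzzy sets and for semialgebraic classes that fill a cube up to their common boundaries, with any number of attributes and classes. The two-attribute condition becomes necessary and sufficient once two conditions on the axis-parallel paths in the boundary are added. For polyhedral classes, piecewise linear fuzzy sets suffice whenever a solution exists. In the plane every problem of our type is solvable. For three attributes solvability is not a local property: we construct polyhedral tori that can be classified correctly near each point, but as a whole only when an edge parameter is rational.

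## 1 Introduction

A fuzzy max-min classifier evaluates each premise by the minimum and chooses the class of the rule that fires most strongly. Approximate solutions of classification problems need no fuzziness at all [4], so it is natural to compare such systems by the problems they solve exactly.

Klawonn and Klement [4] obtained exact solutions for two attributes when the classes are separated by the graph of a piecewise monotone function. Kuncheva [5] extended this to more general graphs in the plane. On the other hand, a hyperplane involving three or more attributes cannot be reproduced [4]. Von Schmidt and Klawonn [9] found the general reason: arbitrarily close to any point between two classes there is another one at which at most two attributes matter. Other studies start from a given classifier and describe its regions, geometrically [6] or by crisp rules [3]. We know of no earlier characterisation of the solvable problems.

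One might expect the condition of [9] to be sufficient, at least for polyhedra. It is not. Even the class $x_1<x_2<x_3$ cannot be separated from its exterior. In this paper we identify two further obstructions. We prove that there are no others when the fuzzy sets are continuous and piecewise monotone and the classes are semialgebraic and leave only their common boundaries unclassified.

Three ideas are borrowed. The study of a hypersurface through leaves and their return maps comes from the theory of foliations [1]. We adjust membership degrees by the shortest-path construction of potentials [10], carried out in a group of function germs. The appendix uses a two-point argument familiar from the max-min representation of piecewise linear functions [7].

Section 2 fixes the setting. Section 3 states the main theorem and proves that its conditions are necessary. Section 4 constructs the rules, and section 5 presents the tori. A lemma on continuous selections is proved in the appendix.

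## 2 Fuzzy Max-Min Classification Systems

The data lie in a compact cube $X\subset\mathbb R^m$, and topological notions refer to $X$. A *box* is a product of compact intervals, which may be single points. We write $[p,r]$ for the smallest box containing $p$ and $r$.

A *problem* consists of disjoint open semialgebraic sets $\mathcal C_1,\dots,\mathcal C_c\subset X$, $c\ge2$, such that every point of the *separating set*
$$\mathcal D=X\setminus(\mathcal C_1\cup\dots\cup\mathcal C_c)$$
lies in the closures of at least two classes. Semialgebraic sets are Boolean combinations of finitely many polynomial inequalities with real coefficients. If linear inequalities suffice, the problem is *polyhedral*. The set $\mathcal D$ is compact and nowhere dense. It has dimension $m-1$ near each of its points, since a semialgebraic set of smaller dimension cannot disconnect an open box.

A classifier is a finite set of rules

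$$R:\ \text{If } x_1 \text{ is } \mu_R^{(1)} \text{ and } \dots \text{ and } x_m \text{ is } \mu_R^{(m)} \text{ then class is } \mathcal C_R .$$

The degree of the class $\mathcal C_k$ is
$$\mu_k(x)=\max_{R:\ \mathcal C_R=\mathcal C_k}\ \min_j\ \mu_R^{(j)}(x_j).\tag{1}$$
The classifier *solves* the problem if, for each $k$, the degree $\mu_k$ is strictly larger than all other degrees on $\mathcal C_k$. By continuity, $\mathcal D$ is then exactly the set where the two largest degrees coincide.

Unless stated otherwise, fuzzy sets are continuous and *piecewise monotone*: the domain splits into finitely many intervals on which the function is constant or strictly monotone. The one-sided Taylor expansions assumed in [9] imply this property.

A real function of this kind that depends on one attribute is called *elementary*. A *max-min function* is obtained from finitely many elementary functions by maxima and minima. By distributivity, the max-min functions with values in $[0,1]$ are precisely the functions (1).

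We use the standard finiteness properties of semialgebraic sets [2]. They decompose into finitely many connected $C^1$-cells, also in families, and the dimension of a fibre depends semialgebraically on the parameter. A semialgebraic function of one variable is continuous and either constant or strictly monotone on each of finitely many open intervals, which cover its domain up to finitely many points. The same statements hold within the class of polyhedral sets and piecewise linear functions.

## 3 Basic Definitions

**Definition 1** *Two points of $\mathcal D$ belong to the same leaf if they are joined by a finite chain of axis-parallel segments contained in $\mathcal D$.*

Every box contained in $\mathcal D$ lies in a single leaf.

**Definition 2** *Points $p_1,\dots,p_n\in\mathcal D$, not necessarily distinct, form a staircase if for every $\varepsilon>0$ there are $q_i,r_i\in\mathcal D$ within distance $\varepsilon$ of $p_i$ such that*

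1. *$q_i\in[p_i,r_i]$ for all $i$,*
2. *$r_i$ and $q_{i+1}$ belong to the same leaf for all $i$, where $q_{n+1}=q_1$,*
3. *at least one of the boxes $[q_i,r_i]$ is not contained in $\mathcal D$.*

Each step from $q_i$ to $r_i$ leads away from $p_i$, and yet the walk closes up, as on the impossible stairs of [8]. The next lemma shows why a classifier cannot produce this.

**Lemma 1** *Let $F,G$ be max-min functions on a box with non-empty interior. Suppose that $E=\{F=G\}$ is nowhere dense, and let $\tau$ be the common value of $F$ and $G$ on $E$.*

*(a) $\tau$ is constant on every axis-parallel segment in $E$.*

*(b) Every level set of $\tau$ is a finite union of boxes.*

*(c) Every $p\in E$ has a neighbourhood in which $q,r\in E$ and $q\in[p,r]$ imply*
$$|\tau(q)-\tau(p)|\le|\tau(r)-\tau(p)|,$$
*with equality only if $[q,r]\subset E$.*

**Proof:** Near a point $z$, the function $F$ is a max-min combination of those of its elementary functions that have the value $F(z)$ at $z$. To see this, write $F$ as a maximum of minima, drop the minima that are smaller at $z$, and then drop the functions that are larger. The same holds for $G$.

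(a) On a segment in direction $j$, the elementary functions of the other attributes take finitely many values. If $\tau$ is not constant, it takes a different value at some point $z$ of the segment. Near $z$, both $F$ and $G$ then depend on $x_j$ alone. They agree along the segment, so $E$ has interior points, a contradiction.

(b) The set $\{F=G=t\}$ is formed by finite unions and intersections from sets $\{f\ge t\}$ and $\{f\le t\}$ with $f$ elementary.

(c) Let $t=\tau(p)$. If $f$ is elementary with $f(p)=t$, and $q\in[p,r]$ with $r$ near $p$, then
$$\max\{f(q),t\}\le\max\{f(r),t\},\qquad \min\{f(q),t\}\ge\min\{f(r),t\}.$$
These inequalities are preserved by maxima and minima. Hence $F(q)$ lies between $t$ and $F(r)$, and likewise for $G$. This gives the inequality. In the case of equality we have $\tau(q)=\tau(r)$. Every $x\in[q,r]$ satisfies $q\in[p,x]$ and $x\in[p,r]$, so that $F(x)=G(x)=\tau(r)$. □

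**Remark 1** *Part (a) needs only continuity of the elementary functions. Under this weaker assumption the level sets in (b) are finite unions of products of closed sets.*

A *smooth point* of $\mathcal D$ is a point off the faces of $X$ near which $\mathcal D$ is a $C^1$-hypersurface.

**Theorem 2 (main theorem)** *A problem in the sense of section 2 is solved by a max-min classifier with continuous, piecewise monotone fuzzy sets if and only if*

*(A) at every smooth point the normal vector of $\mathcal D$ has at most two non-zero entries,*

*(B) every leaf is a finite union of boxes, and*

*(C) there is no staircase.*

*The fuzzy sets can then be chosen semialgebraic, and piecewise linear if the problem is polyhedral.*

Condition (A) is the two-attribute property of [9] in the present setting. For polyhedral problems the theorem also holds for the class of fuzzy sets used there, since that class contains the piecewise linear ones.

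**Proof of necessity:** Let $F$ be the largest and $G$ the second largest class degree. These are max-min functions with $\{F=G\}=\mathcal D$, so lemma 1 applies.

Suppose that the first three entries of the normal are non-zero on a smooth piece $\Sigma$. Then the projection of $\Sigma$ to the $(x_1,x_2)$-plane has interior points. Take $z\in\Sigma$ such that $z_1,z_2$ are not endpoints of monotonicity intervals. Some fuzzy set of $x_1$ is strictly monotone near $z_1$ and has the value $\tau(z)$ there, since otherwise $F$ and $G$ would not depend on $x_1$ near $z$. The same holds for $x_2$. So $(z_1,z_2)$ lies on one of finitely many curves $f(x_1)=g(x_2)$ with $f,g$ strictly monotone. These curves and finitely many lines cannot cover an open set. This proves (A).

By (a), a leaf lies in a level set of $\tau$. By (b), that set consists of finitely many boxes, and the leaf is the union of those it meets. This proves (B).

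In a staircase we have $\tau(r_i)=\tau(q_{i+1})$. Letting $\varepsilon\to0$ shows that all $\tau(p_i)$ have the same value $t$. For small $\varepsilon$, part (c) gives
$$|\tau(q_1)-t|\le|\tau(q_2)-t|\le\dots\le|\tau(q_{n+1})-t|$$
with at least one strict inequality. This is impossible, which proves (C). □

In the following examples $X=[0,1]^3$, the second class is the exterior of the first, and (A) holds.

**Example 1** *For the class $\{x_1<x_2,\ x_3<\frac12\}$, the whole of $\mathcal D$ is one leaf. It contains a slanted face, so (B) fails.*

**Example 2** *For the class $\{x_1<x_2<x_3\}$, the leaves are the sets*
$$\{x_1=x_2=t\le x_3\}\cup\{x_1\le t=x_2=x_3\},$$
*so (B) holds. Let $p$ be the centre of $X$, and put $q=p+\varepsilon(1,2,2)$ and $r=p+\varepsilon(2,2,3)$. Then $q\in[p,r]$, and $q,r$ lie in the same leaf. The box $[q,r]$ contains $p+\varepsilon(\frac32,2,\frac52)\notin\mathcal D$. Hence (C) fails with $n=1$.*

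Neither phenomenon occurs in the plane, whatever the shape and number of the classes.

**Corollary 3** *For $m=2$, every problem in the sense of section 2 is solvable.*

**Proof:** Condition (A) is empty. The set $\mathcal D$ contains finitely many maximal non-degenerate axis-parallel segments. Let $Y$ be their union. A leaf is a point or a union of some of these segments, which gives (B).

Consider points satisfying 1. and 2. of definition 2 with $\varepsilon$ small. If some $r_i$ lies in $Y$, then $[p_i,r_i]\subset Y$, and so $q_i,r_{i-1}\in Y$. Continuing backwards, all boxes $[q_i,r_i]$ lie in $Y$. Otherwise $r_i=q_{i+1}$ for all $i$, and all $p_i$ are the same point $p$. The cyclic relations $q_i\in[p,q_{i+1}]$ then force all $q_i$ to coincide. In both cases 3. fails. □

## 4 Finding the Rules

We now assume (A), (B) and (C). The main task is to construct max-min functions $U,V$ with $U=V$ on $\mathcal D$ and $U<V$ elsewhere.

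### 4.1 Sweeping the separating set by boxes

**Definition 3** *A sweep is a family of boxes*
$$B(u)=\prod_j[\alpha_j(u),\beta_j(u)]\subset\mathcal D,$$
*where $u$ runs through a compact interval and each endpoint function is continuous, semialgebraic, and constant or strictly monotone. For two leading attributes, $\alpha_j=\beta_j$ is strictly monotone. For the others, $\alpha_j<\beta_j$ in the interior of the parameter interval.*

The boxes of a sweep are disjoint and their union is compact. On this union, $u$ is a continuous function of either leading attribute.

**Lemma 4** *The set $\mathcal D$ is the union of finitely many boxes and finitely many sweeps. A leaf meets only finitely many boxes of any sweep.*

**Proof:** Call a semialgebraic set *small* if its dimension is at most $m-2$. Up to a small set, $\mathcal D$ is a finite union of connected semialgebraic hypersurfaces $\Sigma$ consisting of smooth points, on each of which the same entries of the normal are non-zero.

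If there is one such entry, $\Sigma$ is a connected open subset of a hyperplane $x_i=\text{const}$. It lies in one leaf, which is a finite union of boxes.

If there are two such entries $i,j$, the projection of $\Sigma$ to the $(x_i,x_j)$-plane has rank one. Moreover, $\Sigma$ meets the hyperplanes $x_i=\text{const}$ and $x_j=\text{const}$ in small sets. Up to a small set, $\Sigma$ is therefore a finite union of open subsets of cylinders $x_j=\eta(x_i)$, with $\eta$ continuous, semialgebraic and strictly monotone.

Fix such a cylinder. Let $O_u$ be the interior of $\mathcal D\cap E_u$ in the affine space $E_u=\{x_i=u,\ x_j=\eta(u)\}$. It has finitely many components. Each is open and connected in $E_u$, and so lies in one leaf. Thus $O_u$ is also the interior of the intersection of $E_u$ with a union of finitely many leaves. By (B), $\overline{O_u}$ is a finite union of $(m-2)$-dimensional boxes.

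For each $\nu\ne i,j$, mark the values $w$ for which the boundary of $\overline{O_u}$ in $E_u$ meets $\{x_\nu=w\}$ in dimension $m-3$. There are finitely many marks, they depend semialgebraically on $u$, and $\overline{O_u}$ is a union of cells of the grid they define. After finitely many values of $u$ are removed, finitely many intervals remain on which the marks are continuous and constant or strictly monotone, and on which the same cells belong to $\overline{O_u}$. Each of these cells gives a sweep, which extends continuously to the closed interval.

The boxes and sweeps obtained form a closed subset of $\mathcal D$ with small complement. As $\mathcal D$ has dimension $m-1$ everywhere, they cover it.

Finally, a leaf is semialgebraic by (B). If it met infinitely many boxes of a sweep, it would contain $B(u)$ for an interval of parameters. These boxes form a set of dimension $m-1$ that meets every hyperplane $x_\nu=\text{const}$ in a small set. But the leaf lies in finitely many such hyperplanes. □

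### 4.2 Assigning degrees near a leaf

Let $\mathcal G$ be the group, under composition, of germs at $0+$ of continuous, strictly increasing semialgebraic functions $h$ with $h(0)=0$. Write $g<h$ if $g(u)<h(u)$ for all small $u>0$. This order is total and dense, has no extreme elements, and is preserved by composition on either side.

**Lemma 5** *Let $L$ be a leaf. There are finitely many sweeps $B_k(u)$, $0\le u\le\delta$, with $B_k(0)\subset L$, which together with $L$ cover $\mathcal D$ near $L$. They can be parametrised so that*
$$\rho=0 \text{ on } L,\qquad \rho=u \text{ on } B_k(u)$$
*defines a continuous function, and so that every $p\in L$ has a neighbourhood in which*
$$q,r\in\mathcal D,\ q\in[p,r]\quad\Longrightarrow\quad \rho(q)\le\rho(r),\ \text{ with equality only if } [q,r]\subset\mathcal D.\tag{2}$$

**Proof:** Each single box from lemma 4 is contained in $L$ or has positive distance from it. Cut the sweeps at the finitely many parameters where they meet $L$, and keep short pieces starting there. This gives sweeps that cover $\mathcal D\setminus L$ near $L$ and meet $L$ only in $B_k(0)$. It remains to choose their parametrisations.

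*The constraints.* Let $p\in B_k(0)\cap B_l(0)$, and let $a(u)$ be the point of $B_k(u)$ nearest to $p$. For small $u$, each coordinate of $a(u)$ is either constantly $p_j$ or an endpoint function moving strictly away from $p_j$. Consider the statement
$$B_l(v)\text{ contains a point } r \text{ with } a(u)\in[p,r].\tag{3}$$
It holds whenever some $q\in B_k(u)$ and $r\in B_l(v)$ satisfy $q\in[p,r]$, because $a(u)\in[p,q]$.

Statement (3) consists of one inequality for each moving coordinate of $a$. For an increasing coordinate the inequality is $\beta^l_j(v)\ge\alpha^k_j(u)$. For small $u,v>0$ there are three possibilities:

- If $\beta^l_j(0)>p_j$, it always holds.
- If $\beta^l_j(0)=p_j$ and $\beta^l_j$ does not increase, it never holds.
- Otherwise it says $v\ge h_j(u)$, where $h_j=(\beta^l_j)^{-1}\circ\alpha^k_j\in\mathcal G$.

Decreasing coordinates are symmetric. The first possibility cannot occur for all moving coordinates, since then $a(u)\in B_l(0)\subset L$ for small $u>0$. So for small $u,v>0$, statement (3) is either always false or equivalent to $v\ge h(u)$, where $h$ is the largest $h_j$.

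In the latter case draw an edge $k\to l$ with label $h$. Only finitely many labelled edges arise as $p$ varies, and we fix one point $p$ for each. An edge provides a *step* from $q=a(u)\in B_k(u)$ to the nearest point $r$ of $B_l(h(u))$. We have $q\in[p,r]$, and $q,r\to p$ as $u\to0$.

*Cycles.* Let $H$ be the composite label of a directed cycle through $k$. We claim that $H\ge\mathrm{id}$. The steps along the cycle lead from $B_k(u)$ to $B_k(H(u))$, and each begins in the box where the preceding one ends. If $H<\mathrm{id}$, choose $p\in B_k(0)$ and close the walk by the step from $a(H(u))$ to $a(u)$. The box spanned by these two points meets $B_k(w)$ for all $H(u)\le w\le u$. By lemma 4 it is not contained in $\mathcal D$. We obtain a staircase, contrary to (C).

*Reparametrisation.* Using $\varphi_k(u)$ as the new parameter of $B_k$ replaces the label $h$ of $k\to l$ by $\varphi_l\circ h\circ\varphi_k^{-1}$. Let $\varphi_k$ be the smallest composite label of a path starting at $k$, the empty path having label $\mathrm{id}$. The minimum exists because deleting a cycle does not increase the label. We have $\varphi_k\le\varphi_l\circ h$, so all new labels are at least $\mathrm{id}$.

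Call an edge *tight* if its label is $\mathrm{id}$. Suppose that a tight edge $k\to l$ lies on no cycle of tight edges. Let $A$ be the set of vertices reachable from $l$ by tight edges, including $l$. Then $k\notin A$, and no edge leaving $A$ is tight. Choose $\psi>\mathrm{id}$ smaller than all labels of edges leaving $A$, and reparametrise the sweeps in $A$ by $\psi$. All labels remain at least $\mathrm{id}$, no edge becomes tight, and $k\to l$ ceases to be tight. After finitely many repetitions, every tight edge lies on a cycle of tight edges.

*Verification.* Let $q\in B_k(u)$ and $r\in B_l(v)$ be close to $p\in L$, with $u,v>0$ and $q\in[p,r]$. Then $p\in B_k(0)\cap B_l(0)$, the parameters are small, and (3) holds. Hence $v\ge h(u)\ge u$ for an edge $k\to l$, which is tight if $u=v$.

Suppose that pairs with $u=v$ and $[q,r]\not\subset\mathcal D$ occur arbitrarily close to $p$. We may assume that $k$ and $l$ are fixed. The steps along a tight path from $l$ back to $k$ then complete a staircase, contrary to (C).

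Taking $q=r$ shows that $\rho$ is well defined near $L$. It is continuous on $L$ and on each sweep, hence continuous, and we have proved (2) for $q,r\notin L$. If $r\in L$ is close to $p$, then $[p,r]\subset L$ by (B). The remaining case $q\in L$, $r\notin L$ is trivial. □

### 4.3 Extending the degrees to a neighbourhood

**Lemma 6** *Every $p\in L$ has a neighbourhood on which there are non-negative max-min functions $U_p,V_p$, built from semialgebraic elementary functions, with $U_p=V_p=\rho$ on $\mathcal D$ and $U_p<V_p$ elsewhere.*

**Proof:** Take $p$ as the origin. All points below are close to $p$ and all parameters are small. We keep only the sweeps with $p\in B_k(0)$. Choose $\gamma\in\mathcal G$ with $\gamma<|e|$ for every non-constant endpoint function $e$ of these sweeps that satisfies $e(0)=0$.

We first prove:

(∗) *If $z\in\mathcal D$, $\rho(z)=t>0$ and $|z_j|\le\gamma(t)$, then $z_j$ can be moved within $[-\gamma(t),\gamma(t)]$, as far as $X$ allows, without leaving $\mathcal D$ or changing $\rho$.*

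By the choice of $\gamma$, the attribute $x_j$ is not leading in any sweep through $z$. In a small box around $z$, the set $\mathcal D$ is therefore contained in finitely many hypersurfaces whose equations do not involve $x_j$. The segments in direction $j$ that avoid these hypersurfaces are dense in the box, and each lies in one class. Hence the closures of the classes are invariant in direction $j$ near $z$, and so is $\mathcal D$. The value of $\rho$ does not change, because the leading attributes do not. The set of permitted values of $z_j$ is thus open in the interval concerned. It is also closed, which proves (∗).

Let $a_k(u)$ be the point of $B_k(u)$ nearest to the origin. Let $B$ range over the sweeps and over those boxes of $L$ that contain the origin, regarded as constant families. Write $\widehat B(u)$ for the smallest box containing $B(u)$ and $[-\gamma(u),\gamma(u)]^m$. Put
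$$U_p(x)=\max\{u\ge0 : a_k(u)\in[0,x]\text{ for some }k\},$$
$$V_p(x)=\min\{u\ge0 : x\in\widehat B(u)\text{ for some }B\},$$
with $U_p=0$ if there are no sweeps.

Near the origin these are max-min functions. For fixed $k$, the largest permitted $u$ is the minimum of the inverses of the moving coordinates of $a_k$, each extended by $0$ to the opposite half-axis. For fixed $B$, the smallest permitted $u$ is the maximum of the corresponding inverses for those endpoints of $\widehat B$ that start at $0$. The other endpoints impose no condition near the origin.

On $\mathcal D$ we have $V_p\le\rho\le U_p$. It therefore suffices to show that $s=V_p(x)\le t=U_p(x)$ implies $s=t$ and $x\in\mathcal D$.

Choose $B$ with $x\in\widehat B(s)$. If $t=0$, then $x\in\widehat B(0)=B(0)\subset L$. If $t>0$, choose $a=a_k(t)\in[0,x]$. Obtain $x'$ from $x$ by replacing all coordinates of absolute value at most $\gamma(t)$ by $0$. The non-zero coordinates of $a$ exceed $\gamma(t)$ in absolute value, so $a\in[0,x']$.

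Let $r$ be the point of $B(s)$ nearest to $x'$. The non-zero coordinates of $x'$ exceed $\gamma(s)$ in absolute value, and $x\in\widehat B(s)$, so $x'\in[0,r]$. Now (2) gives
$$t=\rho(a)\le\rho(r)\le s\le t .$$
Hence $s=t$ and $x'\in[a,r]\subset\mathcal D$. Applying (2) again gives $\rho(x')=t$. By (∗) we can restore the coordinates of $x$ one at a time, so $x\in\mathcal D$. □

### 4.4 Combining the local solutions

Fix a leaf $L$. For finitely many $p\in L$ choose box neighbourhoods $W_p''\subset W_p'\subset W_p$, each in the interior of the next, such that lemma 6 holds on $W_p$ and the interiors of the $W_p''$ cover $L$. Extend the elementary functions in $U_p,V_p$ as constants beyond $W_p$.

Take minima of trapezoidal fuzzy sets $b_p,b_p'$ such that $b_p$ is $1$ on $W_p'$ and $0$ outside $W_p$, while $b_p'$ is $1$ on $W_p''$ and $0$ outside $W_p'$.

By compactness there is $\kappa>0$ with $\rho\ge\kappa$ at all points of $\mathcal D\cap\bigcup W_p$ outside the interiors of the $W''_p$. Apply the map $y\mapsto\min\{y/\kappa,1\}$ to $\rho$, $U_p$ and $V_p$, and extend $\rho$ by $1$ from $\mathcal D\cap\bigcup W_p$ to $\mathcal D$. Define
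$$U_L=\min_p\max\{U_p,\,1-b_p\},\qquad V_L=\max\Big\{1-\max_p b_p',\ \max_p\min\{V_p,b_p\}\Big\}.$$

On $\mathcal D$, every term of the outer minimum in $U_L$ is at least $\rho$, and every term of the outer maximum in $V_L$ is at most $\rho$. In $W_p'$ the terms with index $p$ equal $\rho$, and outside all $W_p'$ we have $U_L=V_L=\rho=1$.

If $x\notin\mathcal D$ and $V_L(x)<1$, then $x$ lies in some $W_p'$, and $U_L(x)\le U_p(x)<V_p(x)\le V_L(x)$. Thus
$$U_L=V_L\ \text{ on }\mathcal D,\qquad U_L<V_L\ \text{ on }\{V_L<1\}\setminus\mathcal D,\tag{4}$$
and $V_L=0$ on $L$.

For a point $y\notin\mathcal D$, take a minimum $b$ of trapezoidal fuzzy sets that is $1$ at $y$ and vanishes on $\mathcal D$. The pair $(1-b,\ 1-b/2)$ also satisfies (4).

The open sets on which the second function of one of these pairs is less than $1$ cover $X$. Choose a finite subcover, with pairs $(U_i,V_i)$, and put $U=\min_iU_i$ and $V=\min_iV_i$. Then $U=V$ on $\mathcal D$. For $x\notin\mathcal D$ there is $i$ with $V(x)=V_i(x)<1$, and so $U(x)\le U_i(x)<V(x)$.

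Finally, let
$$\mu_k=V\ \text{ on }\mathcal C_k,\qquad \mu_k=U\ \text{ on } X\setminus\mathcal C_k .$$
This function is continuous, because the boundary of $\mathcal C_k$ lies in $\mathcal D$. At each point it agrees with one of finitely many semialgebraic elementary functions. By lemma 8 in the appendix it is a max-min function, and hence of the form (1). On $\mathcal C_k$ it strictly exceeds the other degrees, so the resulting rules solve the problem.

For a polyhedral problem the endpoint functions in lemma 4 can be taken affine. All labels are then linear, and $\psi$ and $\gamma$ can be chosen linear. The remaining steps, including lemma 8, preserve piecewise linearity. This completes the proof of theorem 2. □

## 5 Solvability Is Not a Local Property

**Theorem 7** *There is a family of polyhedral solid tori $P_\theta$ in a three-dimensional cube, with $\theta$ ranging over an interval, for which the problem of separating the interior from the exterior has the following properties.*

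1. *For every $\theta$, each point has a neighbourhood on which some classifier with piecewise linear fuzzy sets is correct.*
2. *For rational $\theta$, the problem is solvable with piecewise linear fuzzy sets.*
3. *For irrational $\theta$, it is not solvable with any continuous fuzzy sets, piecewise monotone or not.*

**Proof:** *A prism.* Let $K\subset\mathbb R^3$ be the hexagonal prism on which $x_1-x_2$, $x_2-x_3$ and $x_3-x_1$ lie in $[-2,3]$. In cyclic order, its faces have the equations
$$x_1=x_2+3,\qquad x_1=x_3+2,\qquad x_2-1=x_3+2,$$
$$x_2-1=x_1+1,\qquad x_3-2=x_1+1,\qquad x_3-2=x_2,$$
followed by $x_1-3=x_2$, which is the first face again. Consecutive equations share one side. The common value of the two sides therefore defines a continuous map $\lambda:\partial K\to\mathbb R/3\mathbb Z$.

Near each boundary point, $K$ has the form $\{F\le G\}$ with piecewise linear max-min functions that agree exactly on $\partial K$, where their value is $\lambda$ modulo $3$. For instance, the first edge is described by $x_1\le\min\{x_2+3,x_3+2\}$. Each fibre of $\lambda$ is a single helix of axis-parallel segments, advancing by $(3,3,3)$ per turn.

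*Closing the prism.* Put
$$d_1=(1,1,1),\quad d_2=(1,-1,-1),\quad d_3=(-1,1,-1),\quad d_4=(-1,-1,1).$$
Up to multiples, their only linear relation is $d_1+d_2+d_3+d_4=0$. For a large integer $N$ and $N/3\le\theta\le2N/3$, consider the closed polygon that starts at the origin and has the edges
$$\theta d_1,\quad \tfrac N2d_2,\quad Nd_3,\quad (N-\theta)d_1,\quad Nd_4,\quad \tfrac N2d_2 .$$
It is simple. A self-intersection would split it into two loops, each using all four directions. The two splitting points would then lie on the third and fifth edges, but the arc between them does not use $d_2$.

At the end of the $k$-th edge, the incoming and outgoing rays are exchanged by the reflection $M_k$ in a plane perpendicular to a coordinate axis. Put $J_1=\mathrm{id}$ and $J_{k+1}=M_k\circ J_k$. Then $J_k(K)$ is a prism around the line of the $k$-th edge. Let $K_k$ be its part between the mirrors at the two ends of that edge.

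The point $J_k(td_1)$ runs forwards along the edge for odd $k$ and backwards for even $k$. So the linear part of $J_7$ is a diagonal matrix fixing $d_1$, which is the identity. The alternating sum of the six edge coefficients is $2\theta$, and therefore
$$J_7(x)=x-2\theta d_1 .$$
In particular $J_7(K)=K$. For large $N$, non-adjacent pieces are disjoint, and $K_1,\dots,K_6$ fit together to form a solid torus $P_\theta$. Let $\mathcal D$ be its surface.

Put $\lambda_k=\lambda\circ J_k^{-1}$ on the lateral surface of $K_k$. On the first five mirrors we have $\lambda_{k+1}=\lambda_k$. On the last one,
$$\lambda_6=\lambda_1+2\theta.\tag{5}$$

*Part 1.* Near a mirror $x_j=w$, the torus is the preimage of $J_k(K)$ under a fold $x_j\mapsto w\pm|x_j-w|$. Composition with folds and with the maps $J_k^{-1}$ preserves max-min functions. Hence every point of $\mathcal D$ has a local description by a pair $F,G$ whose common value on $\mathcal D$ is some $\lambda_k$ modulo $3$, continued by reflection across a mirror. An affine rescaling of the values gives a classifier. Points outside $\mathcal D$ are trivial.

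*Part 2.* For rational $\theta$, the numbers $3$ and $2\theta$ generate a discrete group $g\mathbb Z$. By (5), the $\lambda_k$ define one continuous map $\mathcal D\to\mathbb R/g\mathbb Z$, which is locally the common value of a pair $F,G$. By lemma 1(a), it is constant on leaves. By lemma 1(b) and compactness, its fibres are finite unions of boxes, which gives (B). Lemma 1(c) excludes staircases as in section 3, with distances measured on the circle. Condition (A) is clear, so theorem 2 applies.

*Part 3.* Suppose that a classifier with continuous fuzzy sets solves the problem, and let $\tau$ be the common degree on $\mathcal D$. By remark 1, $\tau$ is constant on leaves.

For $s\in\mathbb R/3\mathbb Z$, the points of the helix $\lambda_k=s$ that lie in $K_k$ and far from its ends belong to one arc running from mirror to mirror. Let $f_k(s)$ be the value of $\tau$ on this arc. The function $f_k$ is continuous. At the first point where the arc meets a mirror, it joins its mirror image, which continues as the corresponding arc of the next piece. Thus $f_1=\dots=f_6$, and (5) gives
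$$f_1(s+2\theta)=f_1(s).\tag{6}$$

For irrational $\theta$, this makes $f_1$ constant. A level set of $\tau$ then contains an open piece of the face $x_1=x_2+3$. By remark 1, this level set is a finite union of closed product sets, so one of them contains a smaller open piece of the face. All three factors of that product contain intervals. Hence $\mathcal D$ has interior points, a contradiction. □

## 6 Conclusions

For semialgebraic problems and continuous, piecewise monotone fuzzy sets, three properties of the class boundary decide whether a max-min classifier can be exact. Besides the two-attribute condition, the leaves must consist of finitely many boxes, and there must be no staircase. Both new conditions come from the fact that the winning degree is constant on each leaf. They rule out simple classes such as $x_1<x_2<x_3$. They also link distant parts of the boundary: up to translation, the local shapes of the tori $P_\theta$ do not depend on $\theta$, whereas their solvability does.

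For curved boundaries, the fuzzy sets we construct need not have one-sided Taylor expansions. We have also not determined whether infinitely oscillating fuzzy sets solve additional semialgebraic problems, although they do not help for the tori. Finally, theorem 2 does not provide an algorithm for testing (B). We leave open whether exact solvability is decidable for polyhedra with rational coefficients.

## 7 Appendix

For affine functions, the following statement is the max-min representation of [7]. In our situation it is necessary to add some elementary functions to the given ones.

**Lemma 8** *Let $F:X\to[0,1]$ be continuous and agree at each point with one of finitely many semialgebraic elementary functions. Then $F$ is a max-min combination of semialgebraic elementary functions. These can be chosen piecewise linear if the given ones are.*

**Proof:** It suffices to find a representation $F_p$ near each point $p$. With finitely many cut-off functions as in section 4.4, we then have $F=\max_p\min\{F_p,b_p\}$.

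Take $p$ as the origin and subtract $F(p)$. A *ramp* is an elementary function that vanishes on one half-axis and increases strictly with $|x_j|$ on the other. On a small box neighbourhood $W$ of the origin, $F_+=\max\{F,0\}$ is a continuous selection from $0$ and a finite set $\mathcal F$ of ramps. We may assume that distinct ramps on the same half-axis are strictly ordered there.

If $y\in[0,z]$, then $F_+(y)\le F_+(z)$. Indeed, the segment from $y$ to $z$ splits into finitely many pieces on which $F_+$ is zero or a single ramp, and all ramps are non-decreasing along it.

For $x\in W$ with $t=F(x)>0$, put $S_x=\{f\in\mathcal F: f(x)\ge t\}$. We claim that
$$\min_{f\in S_x}f\le F_+\quad\text{on }W.\tag{7}$$
Let $a(s)$ be the point nearest to the origin at which all members of $S_x$ are at least $s>0$, whenever $W$ contains such a point. Since the ramps are ordered, all other ramps are smaller than $s$ at $a(s)$. Follow the segment from $x$ to $a(t)$, and then the curve $a$. Along this path, all members of $S_x$ strictly exceed $0$ and all other ramps. By continuity, $F_+$ continues to agree with members of $S_x$, so that $F_+(a(s))\ge s$. If now $s=\min_{f\in S_x}f(y)>0$, then $a(s)\in[0,y]$, and (7) follows.

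Applying this to $-F$ gives a set $S'_y$ of ramps with the corresponding property for each $y$ with $F(y)<0$. Let $\mathcal E$ be the finite set consisting of $0$, the ramps $f$ used for $F$, the functions $-g$ for the ramps $g$ used for $-F$, and the differences $f-g$ of such ramps on opposite half-axes of one attribute. All its members are elementary.

For all $x,y\in W$ there is $e\in\mathcal E$ with $e(x)\ge F(x)$ and $e(y)\le F(y)$:

- If $F(x)\le0\le F(y)$, take $e=0$.
- If $F(x)>0$ and $F(y)\ge0$, take a member of $S_x$ that is smallest at $y$, and use (7).
- If $F(x)\le0$ and $F(y)<0$, argue symmetrically with $S'_y$.
- If $F(x)>0>F(y)$, some $f\in S_x$ and $g\in S'_y$ lie on opposite half-axes of one attribute. Otherwise all these ramps would be positive at a common point, where (7) and its counterpart would give both $F>0$ and $F<0$. Take $e=f-g$.

Consequently,
$$F=\max_{x\in W}\ \min\{e\in\mathcal E: e(x)\ge F(x)\}\quad\text{on } W,$$
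and only finitely many different minima occur. □
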